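\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hm}{\bar H}
\newcommand{\Hs}{\widehat H}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Deff}{D_{\mathtt{eff}}}
\newcommand{\re}{\mathrm{r}}
\newcommand{\sy}{\mathrm{s}}

\title{Matching Risk Bounds for SGD on Mixed Real and Synthetic Data\\ under Joint Covariate and Model Shift}
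\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic data usually differs from real data in its inputs as well as its labels. \citet{lizou} analyzed one-pass SGD on a shuffled mixture of the two in high-dimensional linear regression. They assumed a common input distribution, and their upper and lower bounds do not match in general. We remove the assumption and obtain matching bounds. For arbitrary, possibly non-commuting covariances, any sample budgets and any schedule of stepsizes below a constant threshold, we give an explicit formula for the excess risk with a dimension-free remainder. When the signal-to-noise ratio is bounded and the two noise levels are comparable, the formula is correct up to a constant factor, uniformly in the synthetic proportion and the covariate shift. The factor tends to one with the stepsize. The resulting collapse floor, which is quadratic in the synthetic proportion $p$ for shared covariates, can be of order $p^{\vartheta}$ for any $\vartheta\in(1,2)$. Under a random sketch model we obtain two-sided scaling laws for data-limited mixed training and for two-stage training, both of which were left open. The proofs represent shuffled SGD as a conditional expectation of a noisier recursion whose samples are nearly independent.
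\end{abstract}

\section{Introduction}

Model-generated samples are a cheap supplement to real training data, but they can damage the trained model \citep{shumailov}. Even a small fixed proportion of them may leave an error that no amount of data removes, an effect that \citet{dohmatob} call \emph{strong model collapse}.

\citet{lizou} recently studied this effect for one-pass SGD in high-dimensional linear regression. Their main result is a pair of finite-sample bounds for \emph{mixed training}, where $M$ synthetic and $N$ real samples are shuffled together. Both bounds tend to a floor of order $p^2\|\delta\|_H^2$, where $p=M/(M+N)$, $\delta$ is the difference of the two regression vectors, and $H$ is the covariance. The analysis requires the two sources to have the same covariate distribution. It therefore covers synthetic labels on real inputs, but not generated inputs. Even in that setting the bounds disagree at finite sample sizes: the mismatch fluctuation in the upper bound involves all of $\delta$, and the one in the lower bound involves only its spectral tail. The authors list joint covariate and model shift, and tight data-limited and two-stage scaling laws, as open problems.

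What is the risk of mixed training when the covariances $H_1$ and $H_2$ differ? The difficulty is the shuffle. If $H_1=H_2$, the order of the sources enters the mean dynamics only through an additive term. Otherwise it determines a product of non-commuting matrices drawn without replacement, and even the mean iterate no longer follows gradient descent. For example, when $M=N=1$, averaging $(I-\gamma H_1)(I-\gamma H_2)$ over the two orders gives
\[
\big(I-\tfrac{\gamma}{2}(H_1+H_2)\big)^2-\tfrac{\gamma^2}{4}(H_1-H_2)^2 .
\]
One could draw the sources independently and condition on their counts, but this loses a factor of order $\sqrt{\min\{M,N\}}$.

In this paper we show that a constant factor suffices, and that it is paid only on terms of higher order in the stepsize. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:mixed}, we prove upper and lower bounds for mixed training with no relation assumed between $H_1$ and $H_2$. They match at bounded signal-to-noise ratio with comparable noise levels, and they identify the leading constant for small stepsizes. For $H_1=H_2$ they imply the upper bound of \citet{lizou} and close the gap in the mismatch terms. They also give the exact collapse floor.
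\item In Section~\ref{sec:two}, we apply the same theorems to two-stage training under joint shift.
\item In Section~\ref{sec:scaling}, we prove a tight scaling law for mixed training without an optimization-saturation condition, allowing non-commuting covariances. We also prove a two-sided law for two-stage training. It shows that synthetic pretraining can improve the order of the risk only if the real stage uses a vanishing stepsize.
\end{itemize}

\paragraph{Notations.}
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless a dependence is stated. For a positive semi-definite (PSD) operator $A$ we put $\|v\|_A^2=v^\top Av$ and $\langle u,v\rangle_A=u^\top Av$. The PSD order is $\preceq$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $s\wedge t=\min\{s,t\}$. As in \citet{lin}, $\log$ has base two.

\section{Related Work}

\paragraph{Synthetic data and model collapse.}
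The closest work is \citet{lizou}, from which we take the two protocols, the sketch model with mismatch, and the separation of drift from fluctuation. \citet{dohmatob} derive proportional asymptotics for ridge regression. They present their results for commuting, and mostly equal, covariances. \citet{rezaei} analyze covariance shift in synthetic data selection, without model shift. The last two works concern estimators that do not depend on the order of the samples.

\paragraph{Learning with multiple data sources.}
Pooled regression estimators under distribution shift are studied by \citet{song} and \citet{wumix}. For SGD, \citet{wupower} give nearly matching bounds for pretraining followed by finetuning under covariate shift, with a common regression vector and a deterministic order. Our effective dimension has the form of their pretraining dimension, with the mixture covariance in place of the source covariance. Recent SGD models of data mixing use structured domains, such as block power laws \citep{dai} or orthogonal supports \citep{lireweight}. \citet{zhu} optimize the schedule of data quality. We know of no earlier matching bounds for SGD on a fixed-budget shuffle of sources with general covariances.

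\paragraph{SGD in high-dimensional linear regression.}
Our moment conditions and the geometric schedule follow \citet{zou} and \citet{wulast}. The single-source bounds of \citet{wupower} match at bounded signal-to-noise ratio, and we reach this precision for mixtures. The sketch model is due to \citet{lin}. We expand the iterate in powers of the multiplicative noise, a method of \citet{aguech} that \citet{bach} applied to least squares.

\paragraph{Sampling without replacement.}
\citet{recht} drew attention to matrix products drawn without replacement. Comparisons between part of an urn sample and an independent sample go back to \citet{stam} and \citet{diaconis}. Related comparisons include the invariance principles of \citet{filmus} and \citet{braverman}, and the bounds for permutation mixtures of \citet{han}. Lemma~\ref{lem:shuffle} combines an urn estimate of this kind with the standard device of inverting the noise operator \citep{odonnell}. We prove the form that we need, which is uniform in the proportions.

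\section{Preliminaries}\label{sec:setup}

\paragraph{Problem Setup.}
Covariates lie in a separable Hilbert space $\cH$. Source $\ell=1$ is real and source $\ell=2$ is synthetic. Source $\ell$ has law $\cP_\ell$ and expectation $\EE_\ell$. We impose the assumptions of \citet{lizou} on each source separately, and we do not require Gaussian noise.

\begin{assumption}[Data covariances]\label{a:cov}
The operators $H_\ell=\EE_\ell[xx^\top]$ have finite trace. The initialization $w_0$ lies in $\cH$. Regression vectors lie in the completion of $\cH$ under $\|\cdot\|_{H_1+H_2}$.
\end{assumption}

\begin{assumption}[Fourth moments]\label{a:four}
There are $\alpha\ge1$ and $\beta\ge0$ such that, for $\ell=1,2$ and all PSD $A$,
\[
H_\ell AH_\ell+\beta\tr(H_\ell A)H_\ell\preceq \EE_\ell[xx^\top Axx^\top]\preceq\alpha\tr(H_\ell A)H_\ell .
\]
\end{assumption}

The value $\beta=0$ is always admissible. Centered Gaussian covariates allow $\alpha=3$ and $\beta=1$.

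\begin{assumption}[Well-specified sources]\label{a:noise}
Under $\cP_\ell$ we have $y=\langle x,w_\ell^*\rangle+\xi$, where $\xi$ is independent of $x$ and has mean zero and variance $\sigma_\ell^2$.
\end{assumption}

These three assumptions hold throughout. We write $\delta=w_2^*-w_1^*$, and $\sigma_{\min},\sigma_{\max}$ for the smaller and larger noise level.

\paragraph{Training protocol.}
Let $M,N\ge1$, $T=M+N$, $p=M/T$ and $q=1-p$. Step $t$ uses source $z_t\in\{1,2\}$. Given $z=(z_t)$, the samples $(x_t,y_t)\sim\cP_{z_t}$ are independent.

\textit{(1) Mixed training.} The sequence $z$ is uniform among those with exactly $M$ synthetic entries.

\textit{(2) Fixed order.} The sequence $z$ is deterministic. \emph{Two-stage training} is the order in which all synthetic samples come first.

\paragraph{SGD iteration.}
Given deterministic stepsizes $0<\gamma_t\le\gamma$, we run
\[
w_t=w_{t-1}+\gamma_t(y_t-\langle x_t,w_{t-1}\rangle)x_t,\qquad t=1,\dots,T .
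\]
We study $\cE:=\EE\|w_T-w_1^*\|_{H_1}^2$, which is twice the expected excess risk in the normalization of \citet{lizou}. Put
\[
\varepsilon:=\alpha\gamma\max_\ell\tr(H_\ell),\qquad \Lambda:=\max_\ell\|H_\ell\|,
\]
so that $\gamma\Lambda\le\varepsilon$. The main theorems allow any schedule. For closed forms we take $T\ge4$ and the geometric schedule
\begin{equation}\label{eq:geo}
\gamma_t=\gamma\,2^{-\lfloor t/n\rfloor},\qquad n:=T/\log T .
\end{equation}

\paragraph{Additional Notations.}
Let $\pi_{t,\ell}=\PP(z_t=\ell)$ and $\Hm_t=\sum_\ell\pi_{t,\ell}H_\ell$. In mixed training $\Hm_t$ equals $\Hm:=qH_1+pH_2$ for all $t$. Define the population path and its propagators by $m_0=w_0$, $P_{t,t}=I$ and
\[
m_t=m_{t-1}+\gamma_t\sum_\ell\pi_{t,\ell}H_\ell(w_\ell^*-m_{t-1}),\qquad
P_{s,t}=(I-\gamma_t\Hm_t)\cdots(I-\gamma_{s+1}\Hm_{s+1}).
\]
Noise with covariance $A_t$ at step $t$ has the linear response
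\[
\sL[A_t]:=\sum_{t=1}^T\gamma_t^2\tr\big(H_1P_{t,T}A_tP_{t,T}^\top\big).
\]
The bias, including the drift, and the variance per unit of noise are
\[
\sB:=\|m_T-w_1^*\|_{H_1}^2,\qquad \sU:=\sL[\Hm_t].
\]

Let $g_{t,\ell}$ and $\Sigma_{t,\ell}$ be the mean and covariance of $(y-\langle x,m_{t-1}\rangle)x$ under $\cP_\ell$. For mixed training put $d_t=\gamma_tP_{t,T}(g_{t,2}-g_{t,1})$, $\bar d=T^{-1}\sum_td_t$, and
\begin{equation}\label{eq:V}
\sV:=\underbrace{\sL[q\Sigma_{t,1}+p\Sigma_{t,2}]}_{\text{within sources}}
+\underbrace{\frac{Tpq}{T-1}\sum_{t=1}^T\|d_t-\bar d\|_{H_1}^2}_{\text{from the shuffle}} .
\end{equation}
For a fixed order put $\sV:=\sL[\Sigma_{t,z_t}]$.

Finally we define a scalar noise level. Let
\[
G_t(c):=\sum_\ell\pi_{t,\ell}\big(\sigma_\ell^2+c\|m_{t-1}-w_\ell^*\|_{H_\ell}^2\big)H_\ell ,
\]
and let $\nu_t\ge0$ be the least number with $G_t(\alpha)\preceq\nu_t\Hm_t$. Fix $K\in\{1,\dots,T\}$ such that $\gamma_t$ and $\pi_{t,\ell}$ are constant on $t\le K$. The choice $K=1$ is always valid, and for mixed training with \eqref{eq:geo} we take $K=\lceil n\rceil-1\ge n/2$. For a nonnegative sequence $a$ define
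\begin{equation}\label{eq:norm}
\|a\|_{(K)}:=\frac1K\max\Big\{\sum_{t\le K}a_t,\ \max_{t\le T}\,(t\wedge K)a_t\Big\},\qquad\text{and set}\quad \nu:=\|(\nu_t)\|_{(K)} .
\end{equation}
This norm discounts a short initial transient. In all cases,
\begin{equation}\label{eq:nu}
\nu\le\max_t\nu_t\le\sigma_{\max}^2+\alpha\max_{t,\ell:\,\pi_{t,\ell}>0}\|m_{t-1}-w_\ell^*\|_{H_\ell}^2 .
\end{equation}

\section{Main Results}

\subsection{Mixed training}\label{sec:mixed}

The first two theorems place no condition on the relation between $H_1$ and $H_2$. The covariances may be singular, have different ranges, or fail to commute. Proofs are in Appendices~\ref{ap:upper} and~\ref{ap:lower}.

\begin{theorem}[A risk formula and an upper bound]\label{thm:main}
Consider mixed training, or any fixed order, with $\varepsilon\le1/4$. Then
\begin{equation}\label{eq:main}
\Big|\sqrt{\cE}-\sqrt{\sB+\sV}\,\Big|\le8\sqrt{\varepsilon\nu\sU},
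\end{equation}
and
\begin{equation}\label{eq:Vbounds}
\sigma_{\min}^2\sU\le\sL[G_t(\beta)]\le\sV\le2\,\sL[G_t(\alpha)]\le4\nu\sU .
\end{equation}
In particular, $\cE\le2\sB+40\nu\sU$ and $\sB\le2\cE+32\nu\sU$.
\end{theorem}

\textbf{Interpretation.}
The quantity $\sB+\sV$ is the exact risk of SGD linearized around the population path. The right side of \eqref{eq:main} covers everything else, including all interaction between the shuffle and the matrix products. It carries an extra factor of the stepsize. If $\sigma_{\min}>0$, then
\[
\sqrt{\cE}=\big(1\pm8\sqrt{\varepsilon\nu/\sigma_{\min}^2}\big)\sqrt{\sB+\sV},
\]
so the formula gives the leading constant for small stepsizes, uniformly in $M$, $N$ and the dimension. The next theorem gives lower bounds that do not need $\varepsilon\nu/\sigma_{\min}^2$ to be small.

\begin{theorem}[Lower bounds]\label{thm:lower}
\textup{(a)} For mixed training with $\gamma\Lambda\le1/12$ we have $\cE\ge\sigma_{\min}^2\sU/17$. If also $\varepsilon\le1/4$ and $\sigma_{\min}>0$, then
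\[
\cE\ge\frac{\sB+\nu\sU}{2+561\,\nu/\sigma_{\min}^2}.
\]
\textup{(b)} Let $\gamma\Lambda\le1$. For any fixed order, and for mixed training with $H_1=H_2$, we have $\cE\ge\sB+\sL[G_t(\beta)]$.
\end{theorem}

When $\alpha\ge3$, the condition $\gamma\Lambda\le1/12$ follows from $\varepsilon\le1/4$, which is the stepsize range of \citet{lizou}. In general it costs at most a factor of three in $\gamma$.

We now specialize to \eqref{eq:geo}. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Hm$ with $\lambda_i>0$, in non-increasing order, and put
\[
\Pi:=\prod_{t=1}^T(I-\gamma_t\Hm),\qquad
\Deff:=\sum_i\frac{v_i^\top H_1v_i}{\lambda_i}\,(1\wedge\gamma n\lambda_i)^2 .
\]
Let $w_p=w_1^*+p\Hm^{-1}H_2\delta$ denote the minimizer, in the completion, of
\[
J(w):=q\|w-w_1^*\|_{H_1}^2+p\|w-w_2^*\|_{H_2}^2 .
\]
When $w_1^*,w_2^*\in\cH$ and $\sigma_{\min}>0$, we measure the signal-to-noise ratio by
\[
\kappa:=\frac{\sigma_{\max}^2+\alpha\Lambda\varrho^2}{\sigma_{\min}^2},\qquad\varrho:=\max_\ell\|w_0-w_\ell^*\| .
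\]

\begin{corollary}[Matching bounds under joint shift]\label{cor:match}
Consider mixed training with \eqref{eq:geo}, $\varepsilon\le1/4$ and $\gamma\Lambda\le1/12$. With constants that depend only on $\kappa$,
\[
\cE\asymp\underbrace{\big\|\Pi(w_0-w_1^*)+p(I-\Pi)\Hm^{-1}H_2\delta\big\|_{H_1}^2}_{\sB}+\sigma_{\min}^2\frac{\Deff}{n}.
\]
\end{corollary}

The constants do not involve $p$, a density ratio or a condition number. In particular, the corollary covers a single real sample among arbitrarily many synthetic ones. For equal covariances we can dispense with $\kappa$.

\begin{corollary}[Shared covariance]\label{cor:shared}
Consider mixed training with \eqref{eq:geo}, $\varepsilon\le1/4$ and $H_1=H_2=H$. Let $k^*$ be the number of eigenvalues that are at least $1/(\gamma n)$. Put $u_i=\langle v_i,w_0-w_1^*-p\delta\rangle$ and
\[
s_c^2:=q\sigma_1^2+p\sigma_2^2+c\Big(pq\|\delta\|_H^2+\sum_{i>k^*}\lambda_iu_i^2\Big).
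\]
Then $\sB=\|\Pi(w_0-w_1^*)+p(I-\Pi)\delta\|_H^2$ and, with absolute constants,
\[
\sB+s_\beta^2\frac{\Deff}{n}\ \lesssim\ \cE\ \lesssim\ \sB+\Big(s_\alpha^2+\frac{\alpha}{\gamma n}\sum_{i\le k^*}u_i^2\Big)\frac{\Deff}{n}.
\]
\end{corollary}

\textbf{Interpretation.}
For $\beta>0$ the two sides agree up to a factor $O(\alpha/\beta)$ once $\gamma ns_1^2\ge\sum_{i\le k^*}u_i^2$, even with noiseless labels. The initialization term behind this condition already occurs for a single source \citep{wupower}.

The upper bound implies Theorem~1 of \citet{lizou} by the triangle inequality. It also keeps the cancellation between initialization and drift. Their upper bound has the fluctuation term $\alpha p\|\delta\|_H^2\Deff/n$. Their lower bound has $pq\gamma^2n\sum_{i>k^*}\lambda_i^3\langle v_i,\delta\rangle^2$, which is at most $pq\|\delta\|_H^2(1\wedge\Deff)/n$ and vanishes when $\delta$ lies in the top $k^*$ eigendirections. Corollary~\ref{cor:shared} replaces both by $pq\|\delta\|_H^2\Deff/n$, up to the moment constants.

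\begin{corollary}[The exact collapse floor]\label{cor:floor}
Consider mixed training with \eqref{eq:geo} and $\varepsilon\le1/4$. If $T\to\infty$ with $p$, $\gamma$ and the sources fixed, then
\[
\cE\longrightarrow F(p):=p^2\|\Hm^{-1}H_2\delta\|_{H_1}^2\le\frac{p}{4q}\|\delta\|_{H_2}^2 .
\]
The floor is zero if and only if the two population risks have a common minimizer in the completion. For every $\vartheta\in(1,2)$ there are Gaussian sources with power-law spectra for which $F(p)\asymp p^\vartheta$ on $(0,1/2]$, with constants independent of $p$.
\end{corollary}

No growth condition on $\Deff$ is needed. The exponents below two arise when synthetic inputs have the heavier spectral tail. A small synthetic proportion then dominates the directions that real data rarely excites.

One may ask whether $\cE\asymp\sB+\sV$ for every instance. This fails when the noise levels are not comparable, and the remainder in \eqref{eq:main} can then be the leading term.

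\begin{proposition}[The remainder is needed]\label{prop:needed}
Take Gaussian sources with $H_1=\operatorname{diag}(i^{-a})_{i\ge1}$ for some $a>1$ and $H_2=\operatorname{diag}(1,0,0,\dots)$. Let $w_0=w_1^*=w_2^*$, $\sigma_1=0$, $\sigma_2=1$ and $p=1/2$. Use \eqref{eq:geo} with a fixed $\gamma$ such that $\varepsilon\le1/4$. For large $T$, with constants depending on $a$ and $\gamma$, mixed training satisfies
\[
\sB+\sV\asymp n^{-1},\qquad\cE\asymp\varepsilon\nu\sU\asymp n^{1/a-1}.
\]
\end{proposition}

Here synthetic noise enters in one direction only, and the real updates spread it over all the others.

\subsection{Two-stage Training}\label{sec:two}

Let $M,N\ge4$, and run \eqref{eq:geo} separately in the synthetic and real stages, with initial stepsizes $\gamma_\sy,\gamma_\re\le\gamma$. Put
\[
n_\sy=M/\log M,\qquad n_\re=N/\log N,\qquad\Gamma_\sy=\gamma_\sy n_\sy,\qquad\Gamma_\re=\gamma_\re n_\re .
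\]
Let $\Pi_\sy=\prod_{t\le M}(I-\gamma_tH_2)$ and $\Pi_\re=\prod_{t>M}(I-\gamma_tH_1)$. Let $(\lambda_{\ell,i},v_{\ell,i})$ be the eigenpairs of $H_\ell$ with $\lambda_{\ell,i}>0$. The following is proved in Appendix~\ref{ap:two}.

\begin{corollary}[Two-stage training under joint shift]\label{cor:two}
If $\varepsilon\le1/4$, then $\sB+\sigma_{\min}^2\sU\le\cE\lesssim\sB+\kappa\sigma_{\min}^2\sU$, where
\begin{align*}
\sB&=\big\|\Pi_\re\big(\Pi_\sy(w_0-w_1^*)+(I-\Pi_\sy)\delta\big)\big\|_{H_1}^2,\\
\sU&\asymp\frac1{n_\re}\sum_i(1\wedge\Gamma_\re\lambda_{1,i})^2+\frac1{n_\sy}\sum_i\frac{\|\Pi_\re v_{2,i}\|_{H_1}^2}{\lambda_{2,i}}(1\wedge\Gamma_\sy\lambda_{2,i})^2 .
\end{align*}
\end{corollary}

For $\delta=0$ this is essentially the result of \citet{wupower}. We need the version with model shift below. It keeps the first-stage error and the mismatch inside one norm. \citet{lizou} bound them separately, and they note that this prevents a matching lower bound.

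\subsection{Random Sketch Model \& Scaling laws}\label{sec:scaling}

Let $S$ have $D$ rows and independent $N(0,1/D)$ entries. We run SGD on the features $Sx$ from $\theta_0=0$. We study
\[
\cE_D:=\EE\|S^\top\theta_T-w_1^*\|_{H_1}^2 ,
\]
which includes the approximation error. The expectation is conditional on $S$ and includes the prior below.

\begin{assumption}[Power laws]\label{a:power}
Under $\cP_\ell$ we have $x\sim N(0,H_\ell)$ and $\sigma_\ell^2\asymp1$. For constants $a,b>1$ and $c_0\ge1$, we have $\lambda_{1,i}\asymp i^{-a}$ for all $i\ge1$, and $c_0^{-1}H_1\preceq H_2\preceq c_0H_1$. The prior is independent of $S$ and satisfies $\EE[w_1^*w_1^{*\top}]=I$ and $\EE[w_1^*\delta^\top]=0$. The coordinates $\delta_i=\langle v_{1,i},\delta\rangle$ satisfy $\EE[\delta_i\delta_j]=0$ for $i\ne j$, and $\lambda_{1,i}\EE\delta_i^2\asymp i^{-b}$.
\end{assumption}

The case $c_0=1$ is the model of \citet{lizou}. In this subsection and in Appendix~\ref{ap:sketch}, constants may depend on those in Assumption~\ref{a:power}, and $D$ exceeds such a constant. Initial stepsizes are at most $1/(12\max_\ell\tr(SH_\ell S^\top))$.

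\begin{theorem}[Scaling law for mixed training]\label{thm:mixlaw}
Suppose Assumption~\ref{a:power} holds, and use \eqref{eq:geo} with $\gamma n\ge1$. With probability at least $1-e^{-\Omega(D)}$ over $S$,
\[
\cE_D\asymp\underbrace{D^{1-a}+(\gamma n)^{1/a-1}}_{\mathsf{Approx+Bias}}+\underbrace{p^2}_{\mathsf{Drift}} .
\]
\end{theorem}

\textbf{Interpretation.}
\citet{lizou} prove this upper bound for $H_1=H_2$ and $\gamma\asymp1$, and the lower bound when also $\gamma n\gtrsim D^a$. (Their drift term $p^2(1-D^{1-b})$ is of order $p^2$.) The law thus persists in the data-limited regime and under bounded covariate shift.

\begin{theorem}[Scaling law for two-stage training]\label{thm:twolaw}
Suppose Assumption~\ref{a:power} holds with $H_1=H_2$ and $b<a+1$. Let $\Gamma_\sy,\Gamma_\re\ge1$ and $k=D\wedge\Gamma_\re^{1/a}$. With probability at least $1-e^{-\Omega(D)}$ over $S$,
\[
\cE_D\asymp\underbrace{D^{1-a}+(\Gamma_\sy+\Gamma_\re)^{1/a-1}}_{\mathsf{Approx+Bias}}+\underbrace{\frac{k}{n_\re}}_{\mathsf{Variance}}
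+\underbrace{\Big(1\wedge\frac{\Gamma_\sy}{\Gamma_\re}\Big)^2k^{1-b}\,e^{-\Theta(\Gamma_\re/D^a)}}_{\mathsf{Mismatch}} .
\]
The constant in the exponent may differ between the two bounds. For $b\ge a$ the exponential factor can be deleted.
\end{theorem}

\textbf{Interpretation.}
Suppose the real stage restarts at $\gamma_\re\asymp1$, as in \citet{lizou}. Then $\cE_D\gtrsim D^{1-a}+k/n_\re\gtrsim D^{1-a}+n_\re^{1/a-1}$, which is the rate with real data alone \citep{lin}. With this stepsize, no amount of synthetic data improves the order of the risk.

Now let $a<b<a+1$, $M\ge N$ and $\gamma_\sy\asymp1$. Choose $\gamma_\re\asymp n_\re^{a/b-1}$, the stepsize that \citet{lin} found for a single task with exponent $b$. The theorem gives
\[
\cE_D\asymp D^{1-a}+n_\sy^{1/a-1}+n_\re^{1/b-1}.
\]
For large $D$ and $M$ this is a polynomial improvement.

\section{Conclusion}

We characterized the finite-sample risk of one-pass SGD on shuffled real and synthetic data when both the inputs and the labels are shifted. The risk is that of an explicit linearized process, up to a remainder that is controlled for every pair of covariances. This gives matching bounds, the exact collapse floor, and two-sided scaling laws for both protocols.

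\paragraph{Limitations.}
Under general covariate shift the matching constants depend on $\nu/\sigma_{\min}^2$. Proposition~\ref{prop:needed} shows that our formula needs some such condition. The mixed scaling law assumes comparable covariances. The two-stage law assumes equal covariances and $b<a+1$. We do not treat multi-epoch SGD, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem[Aguech et~al.(2000)]{aguech} R.~Aguech, E.~Moulines, and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.}, 2000.
\bibitem[Bach and Moulines(2013)]{bach} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Braverman et~al.(2021)]{braverman} M.~Braverman, S.~Khot, N.~Lifshitz, and D.~Minzer. An invariance principle for the multi-slice, with applications. arXiv:2110.10725.
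\bibitem[Dai and Zheng(2026)]{dai} R.~Dai and S.~Zheng. Explaining data mixing scaling laws. arXiv:2606.08167.
\bibitem[Davidson and Szarek(2001)]{davidson} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Diaconis and Freedman(1980)]{diaconis} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 1980.
\bibitem[Dohmatob et~al.(2024)]{dohmatob} E.~Dohmatob, Y.~Feng, A.~Subramonian, and J.~Kempe. Strong model collapse. arXiv:2410.04840.
\bibitem[Filmus et~al.(2015)]{filmus} Y.~Filmus, G.~Kindler, E.~Mossel, and K.~Wimmer. Invariance principle on the slice. arXiv:1504.01689.
\bibitem[Gordon(1985)]{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem[Han and Niles-Weed(2024)]{han} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
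\bibitem[Li et~al.(2026)]{lireweight} J.~Li, H.~Zhang, J.~Xu, T.~Cai, and J.~Zhang. Beyond data schedule: Fast LLM pretraining on data mixtures by loss-reweighting. arXiv:2610.32141.
\bibitem[Li and Zou(2026)]{lizou} J.~Li and D.~Zou. Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
\bibitem[Lin et~al.(2024)]{lin} L.~Lin, J.~Wu, S.~Kakade, P.~Bartlett, and J.~Lee. Scaling laws in linear regression: Compute, parameters, and data. arXiv:2406.08466.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Recht and R\'e(2012)]{recht} B.~Recht and C.~R\'e. Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences. \emph{COLT}, 2012.
\bibitem[Rezaei et~al.(2025)]{rezaei} P.~Rezaei, F.~Kovacevic, F.~Locatello, and M.~Mondelli. High-dimensional analysis of synthetic data selection. arXiv:2510.08123.
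\bibitem[Shumailov et~al.(2024)]{shumailov} I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal. AI models collapse when trained on recursively generated data. \emph{Nature}, 2024.
\bibitem[Song et~al.(2024)]{song} Y.~Song, K.~Gu, S.~Bhattacharya, and P.~Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.
\bibitem[Stam(1978)]{stam} A.~J.~Stam. Distance between sampling with and without replacement. \emph{Statistica Neerlandica}, 1978.
\bibitem[Wu et~al.(2022a)]{wulast} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198.
\bibitem[Wu et~al.(2022b)]{wupower} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857.
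\bibitem[Wu et~al.(2026)]{wumix} D.~Wu, L.~Chen, T.~Misiakiewicz, and M.~Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
\bibitem[Zhu et~al.(2026)]{zhu} Z.~Zhu, X.~Wang, S.~Wu, J.~Fu, and X.~Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.
\bibitem[Zou et~al.(2023)]{zou} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{JMLR}, 2023.
\end{thebibliography}

\appendix

\section{Technical Preliminaries}\label{ap:prelim}

\subsection{From shuffled to independent samples}

We regard the source label as part of a sample. Let $X=(X_1,\dots,X_T)$ be the mixed-training sequence. Let $Y=(Y_1,\dots,Y_T)$ be i.i.d.\ from $\bar\cP=q\cP_1+p\cP_2$ and independent of $X$.

\begin{lemma}[Shuffle comparison]\label{lem:shuffle}
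Let $f=\sum_{A\subseteq\{1,\dots,T\}}f_A$ be Hilbert-valued. Suppose each $f_A(Y)$ is square-integrable, and that $f_A$ depends only on the coordinates in $A$ and integrates to zero under $\bar\cP$ in each of them. Then for every $\rho\in(0,1)$,
\[
\EE\|f(X)\|^2\le\frac1{1-\rho}\sum_A\rho^{-2|A|}\,\EE\|f_A(Y)\|^2 .
\]
\end{lemma}

\begin{proof}
Independently for each $t$, let $X'_t=X_t$ with probability $\rho$ and $X'_t=Y_t$ otherwise.

\emph{Step 1: the law of $X'$ has density at most $1/(1-\rho)$ with respect to the law of $Y$.}
Given their source labels, $X'$ and $Y$ have the same conditional law. It therefore suffices to compare the labels.

Let $b_j(i)=\PP(\operatorname{Bin}(j,p)=i)$ and $b_j^*=\max_ib_j(i)$. Since $Tp=M$ is an integer, $b_T^*=b_T(M)$. For $0\le i\le j-1$,
\[
(i+1)\,b_j(i+1)+(j-i)\,b_j(i)=jp\,b_{j-1}(i)+jq\,b_{j-1}(i)=j\,b_{j-1}(i).
\]
Hence $j\,b_{j-1}^*\le(j+1)b_j^*$, and so $b_j^*/b_T^*\le(T+1)/(j+1)$ for $j\le T$.

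Condition on the set of replaced positions, and let $j$ be its size. The labels of $X$ are i.i.d.\ labels conditioned on having $M$ synthetic entries. If $i$ of the retained labels are synthetic, the density of the labels of $X'$ is therefore $b_j(M-i)/b_T(M)$. This is at most $(T+1)/(j+1)$. Averaging over the replaced set bounds the density by
\[
\sum_{j=0}^T\binom Tj(1-\rho)^j\rho^{T-j}\,\frac{T+1}{j+1}
=\sum_{j=0}^T\binom{T+1}{j+1}(1-\rho)^j\rho^{T-j}\le\frac1{1-\rho}.
\]

\emph{Step 2: undoing the replacement.}
If some coordinate of $A$ is replaced, $f_A$ integrates to zero in that coordinate. Thus $\EE[f_A(X')\mid X]=\rho^{|A|}f_A(X)$. With $g=\sum_A\rho^{-|A|}f_A$ we obtain $f(X)=\EE[g(X')\mid X]$. By Jensen's inequality and Step~1,
\[
\EE\|f(X)\|^2\le\EE\|g(X')\|^2\le\frac{\EE\|g(Y)\|^2}{1-\rho}.
\]
The claim follows because the variables $f_A(Y)$ are orthogonal.
\end{proof}

\subsection{Expansion in the multiplicative noise}

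Let $Z_t$ be a symmetric operator and $\zeta_t$ a vector. Suppose both are square-integrable functions of the $t$-th sample and have mean zero under its marginal law. Consider
\begin{equation}\label{eq:rec}
e_t=(I-\gamma_t\Hm_t)e_{t-1}+\gamma_tZ_te_{t-1}+\gamma_t\zeta_t,\qquad e_0=0 .
\end{equation}
Then $e_t=\sum_{j=1}^te_t^{(j)}$, where $e_0^{(j)}=0$ and
\[
e_t^{(1)}=(I-\gamma_t\Hm_t)e_{t-1}^{(1)}+\gamma_t\zeta_t,\qquad
e_t^{(j+1)}=(I-\gamma_t\Hm_t)e_{t-1}^{(j+1)}+\gamma_tZ_te_{t-1}^{(j)} .
\]
Let $W_t^{(j)}$ be the second moment operator of $e_t^{(j)}$ \emph{when the samples are independent with the same marginals}. In that case the driving terms are martingale differences, so
\begin{equation}\label{eq:W}
W_t^{(j)}=\sum_{s\le t}\gamma_s^2P_{s,t}\Omega_s^{(j)}P_{s,t}^\top,\qquad
\Omega_s^{(1)}=\EE[\zeta_s\zeta_s^\top],\qquad
\Omega_s^{(j+1)}=\EE[Z_sW_{s-1}^{(j)}Z_s].
\end{equation}

\begin{lemma}[Higher-order terms]\label{lem:higher}
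For a fixed order, the vectors $e_T^{(j)}$ are centered and mutually uncorrelated. For both protocols,
\[
\EE\|e_T-e_T^{(1)}\|_{H_1}^2\le5\sum_{j\ge2}\Big(\frac{25}{16}\Big)^j\tr\big(H_1W_T^{(j)}\big).
\]
\end{lemma}

\begin{proof}
Unrolling gives $e_T^{(j)}=\sum_{|A|=j}f_A$, where for $A=\{s_1<\dots<s_j\}$,
\[
f_A=\gamma_{s_1}\cdots\gamma_{s_j}\,P_{s_j,T}Z_{s_j}P_{s_{j-1},s_j-1}\cdots Z_{s_2}P_{s_1,s_2-1}\,\zeta_{s_1}.
\]
Each sample indexed by $A$ appears in exactly one factor, and that factor is centered. So $f_A$ integrates to zero in each of its coordinates. For independent samples the $f_A$ are therefore centered and uncorrelated, which settles the case of a fixed order. For mixed training, apply Lemma~\ref{lem:shuffle} to $\sum_{|A|\ge2}H_1^{1/2}f_A$ with $\rho=4/5$.
\end{proof}

We will compare $W_t^{(j)}$ with the covariance produced by unit noise,
\[
C_t:=\sum_{s\le t}C_{s,t},\qquad C_{s,t}:=\gamma_s^2P_{s,t}\Hm_sP_{s,t}^\top .
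\]
Note that $\sU=\tr(H_1C_T)$. If $\gamma\Lambda\le1$, then
\begin{equation}\label{eq:C}
C_t\preceq\eta I,\qquad\eta:=\frac{\gamma}{2-\gamma\Lambda}.
\end{equation}
This follows by induction. Indeed, $C_t=(I-\gamma_t\Hm_t)C_{t-1}(I-\gamma_t\Hm_t)+\gamma_t^2\Hm_t$, and $\eta(1-\gamma_t\lambda)^2+\gamma_t^2\lambda\le\eta$ for $0\le\lambda\le\Lambda$.

\subsection{The geometric schedule}

The next estimate is of the type proved by \citet{wulast}. We include a proof for the exact schedule \eqref{eq:geo}.

\begin{lemma}[Scalar filters]\label{lem:geo}
Use \eqref{eq:geo} and let $0<\gamma\lambda\le1/4$. Put
\[
\psi(\lambda)=\prod_t(1-\gamma_t\lambda),\qquad\chi(\lambda)=\sum_t\gamma_t^2\lambda\prod_{s>t}(1-\gamma_s\lambda)^2 .
\]
Then
\[
e^{-12\gamma n\lambda}\le\psi(\lambda)^2\le e^{-\gamma n\lambda},\qquad
1-\psi(\lambda)\asymp1\wedge\gamma n\lambda,\qquad
\chi(\lambda)\asymp\frac{(1\wedge\gamma n\lambda)^2}{n\lambda}.
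\]
\end{lemma}

\begin{proof}
Let $R_t=\sum_{s>t}\gamma_s$. We have $n\ge2$ and $\gamma2^{-t/n}\le\gamma_t\le2\gamma2^{-t/n}$. Comparison with integrals gives
\[
\gamma n(2^{-t/n}-1/T)\le R_t\le3\gamma n2^{-t/n}.
\]
Thus $\gamma n/2\le R_0\le3\gamma n$. The first two claims follow from $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/4]$. The same display gives
\[
\frac{R_{t-1}}{4n}\le\gamma_t\le\frac{2R_t}{n}+\frac{2\gamma}{T}\le\frac{2\lambda R_t+1/2}{n\lambda}.
\]
Since $(2x+1/2)e^{-x}\le1$ for $x\ge0$,
\[
\chi(\lambda)\le\frac1{n\lambda}\sum_t\gamma_t\lambda e^{-\lambda R_t}\le\frac{e^{1/4}}{n\lambda}\int_0^\infty e^{-x}\,dx .
\]
Also $\chi(\lambda)\le\lambda\sum_t\gamma_t^2\le3\gamma^2n\lambda$. In the other direction,
\[
\chi(\lambda)\ge\frac{\lambda}{4n}\sum_t\gamma_tR_{t-1}e^{-4\lambda R_t}\ge\frac{\lambda}{4n}\int_0^{R_0}xe^{-4\lambda x}\,dx\gtrsim\frac{(1\wedge\lambda R_0)^2}{n\lambda}.\qedhere
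\]
\end{proof}

\section{Mixed Training Upper Bound Analysis}\label{ap:upper}

\subsection{Excess risk decomposition}

The deviation $e_t=w_t-m_t$ satisfies \eqref{eq:rec} with
\[
Z_t=\Hm_t-x_tx_t^\top,\qquad\zeta_t=(y_t-\langle x_t,m_{t-1}\rangle)x_t-\sum_\ell\pi_{t,\ell}g_{t,\ell}.
\]
Hence
\begin{equation}\label{eq:decomp}
w_T-w_1^*=(m_T-w_1^*)+e_T^{(1)}+(e_T-e_T^{(1)}).
\end{equation}

\begin{lemma}[The linear term]\label{lem:linear}
For both protocols, $\EE e_T^{(1)}=0$ and $\EE\|e_T^{(1)}\|_{H_1}^2=\sV$. Moreover, $\Omega_t^{(1)}\preceq G_t(\alpha)$ and $\sL[G_t(\beta)]\le\sV\le2\,\sL[G_t(\alpha)]$.
\end{lemma}

\begin{proof}
We have $e_T^{(1)}=\sum_t\gamma_tP_{t,T}\zeta_t$, and each $\zeta_t$ is centered. For a fixed order, the formula for the second moment follows from independence.

For mixed training let $\iota_t=\mathbf 1\{z_t=2\}-p$, and write $\zeta_t=\zeta_t^\circ+\iota_t(g_{t,2}-g_{t,1})$. Given $z$, the $\zeta_t^\circ$ are independent and centered, with covariances $\Sigma_{t,z_t}$. They produce the first term of \eqref{eq:V}. Next,
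\begin{equation}\label{eq:iota}
\EE\iota_t^2=pq,\qquad\EE[\iota_s\iota_t]=-\frac{pq}{T-1}\quad(s\ne t).
\end{equation}
So $\EE\|\sum_t\iota_td_t\|_{H_1}^2$ is the second term of \eqref{eq:V}. This is the fixed-budget identity used by \citet{lizou}.

Fix $t,\ell$ and put $u=w_\ell^*-m_{t-1}$. Then $g_{t,\ell}=H_\ell u$ and
\[
\Sigma_{t,\ell}+g_{t,\ell}g_{t,\ell}^\top=\sigma_\ell^2H_\ell+\EE_\ell[xx^\top uu^\top xx^\top].
\]
Assumption~\ref{a:four} now gives
\[
G_t(\beta)\preceq\sum_\ell\pi_{t,\ell}\Sigma_{t,\ell}\preceq\Omega_t^{(1)}\preceq G_t(\alpha).
\]
This proves the lower bound on $\sV$. For a fixed order, $\sV=\sL[\Omega_t^{(1)}]$. For mixed training, $\sum_t\|d_t-\bar d\|_{H_1}^2\le\sum_t\|d_t\|_{H_1}^2$ gives $\sV\le\frac{T}{T-1}\sL[\Omega_t^{(1)}]$. The upper bound follows.
\end{proof}

\subsection{Contraction of the noise level}

\begin{lemma}[One round of feedback]\label{lem:feedback}
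Let $\varepsilon\le1/4$. For a nonnegative sequence $a$, put $C_t[a]=\sum_{s\le t}a_sC_{s,t}$ and $a'_t=\alpha\max_\ell\tr(H_\ell C_{t-1}[a])$. Then
\[
C_T[a]\preceq2\|a\|_{(K)}C_T,\qquad\|a'\|_{(K)}\le\tfrac87\,\varepsilon\,\|a\|_{(K)} .
\]
\end{lemma}

\begin{proof}
Put $A=K\|a\|_{(K)}$. Fix $t\ge1$ and let $\tau=t\wedge K$. We first show that
\begin{equation}\label{eq:avg}
C_t[a]\preceq\frac{2A}{\tau+1}\,C_t .
\end{equation}
For $s\le\tau$ we have
\[
C_{s,t}=\gamma_K^2\,P_{\tau,t}(I-\gamma_K\Hm_K)^{2(\tau-s)}\Hm_KP_{\tau,t}^\top ,
\]
which is nondecreasing in $s$ in the PSD order. For $i\le\tau$, definition \eqref{eq:norm} bounds the average of $a_i,\dots,a_\tau$ both by $A/(\tau-i+1)$ and by $A/i$. It is therefore at most $2A/(\tau+1)$. Summation by parts, with $C_{0,t}:=0$, gives
\[
\sum_{s\le\tau}a_sC_{s,t}=\sum_{i\le\tau}(C_{i,t}-C_{i-1,t})\sum_{s=i}^\tau a_s\preceq\frac{2A}{\tau+1}\sum_{s\le\tau}C_{s,t}.
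\]
If $\tau<s\le t$, then $\tau=K$ and $a_s\le A/K\le2A/(\tau+1)$. This proves \eqref{eq:avg}. Taking $t=T$ gives the first claim.

Since $\gamma\Lambda\le1/4$, \eqref{eq:C} gives $\alpha\tr(H_\ell C_t)\le\frac47\varepsilon$ for all $t$ and $\ell$. We have $a'_1=0$ and $(t+1)\wedge K\le\tau+1$. So \eqref{eq:avg} gives
\[
\max_t\,(t\wedge K)a'_t\le\tfrac87\,\varepsilon A .
\]
For $s<K$ we have $\sum_{t=s}^{K-1}C_{s,t}=C_{K-s}$. Bounding the maximum over $\ell$ by a sum,
\[
\sum_{t\le K}a'_t\le\alpha\sum_{\ell=1}^2\sum_{s<K}a_s\tr(H_\ell C_{K-s})\le\tfrac87\,\varepsilon A .
\]
These two estimates prove the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For PSD $W$, Assumption~\ref{a:four} gives
\[
\EE[Z_tWZ_t]\preceq\EE[x_tx_t^\top Wx_tx_t^\top]\preceq\alpha\sum_\ell\pi_{t,\ell}\tr(H_\ell W)H_\ell\preceq\alpha\max_\ell\tr(H_\ell W)\,\Hm_t .
\]
Set $a^{(1)}=(\nu_t)$ and $a^{(j+1)}=(a^{(j)})'$. By Lemma~\ref{lem:linear}, \eqref{eq:W} and induction on $j$,
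\[
\Omega_t^{(j)}\preceq a_t^{(j)}\Hm_t,\qquad W_t^{(j)}\preceq C_t[a^{(j)}].
\]
Lemma~\ref{lem:feedback} then yields $W_T^{(j)}\preceq2(8\varepsilon/7)^{j-1}\nu\,C_T$. Since $\frac{25}{16}\cdot\frac{8\varepsilon}{7}\le\frac{25}{56}$, Lemma~\ref{lem:higher} gives
\[
\EE\|e_T-e_T^{(1)}\|_{H_1}^2\le10\Big(\frac{25}{16}\Big)^2\cdot\frac{8\varepsilon}{7}\cdot\frac{56}{31}\,\nu\sU\le64\,\varepsilon\nu\sU .
\]
By Lemma~\ref{lem:linear}, the sum of the first two terms of \eqref{eq:decomp} has mean squared $H_1$-norm $\sB+\sV$. The triangle inequality in $L^2$ proves \eqref{eq:main}.

In \eqref{eq:Vbounds}, the first inequality holds because $G_t(\beta)\succeq\sigma_{\min}^2\Hm_t$. The next two are in Lemma~\ref{lem:linear}. The last follows from $\sL[G_t(\alpha)]\le\tr(H_1C_T[a^{(1)}])\le2\nu\sU$. The two final bounds follow from $(s+t)^2\le2s^2+2t^2$ and $128\varepsilon\le32$.
\end{proof}

\section{Mixed Training Lower Bound Analysis}\label{ap:lower}

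\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
We first isolate the label noise. Let
\[
\Phi_t=(I-\gamma_Tx_Tx_T^\top)\cdots(I-\gamma_{t+1}x_{t+1}x_{t+1}^\top).
\]
The iterate $w_T$ is the sum of $\sum_t\gamma_t\xi_t\Phi_tx_t$ and a function of $z$ and the covariates. Given $z$ and the covariates, the $\xi_t$ are independent and centered. Therefore
\[
\cE\ge\sigma_{\min}^2\sum_t\gamma_t^2\,\EE\|\Phi_tx_t\|_{H_1}^2\ge\sigma_{\min}^2\sum_t\gamma_t^2\,\EE\|Q_tx_t\|_{H_1}^2 .
\]
The second step is Jensen's inequality, with
\[
Q_t=\EE[\Phi_t\mid z,x_t]=(I-\gamma_TH_{z_T})\cdots(I-\gamma_{t+1}H_{z_{t+1}}).
\]
Attach an independent uniform sign $\varsigma_t$ to each sample. The last sum equals $\EE\|h_T\|_{H_1}^2$, where
\[
h_t=(I-\gamma_tH_{z_t})h_{t-1}+\gamma_t\varsigma_tx_t,\qquad h_0=0 .
\]
This is \eqref{eq:rec} with $Z_t=\Hm-H_{z_t}$ and $\zeta_t=\varsigma_tx_t$. The signs remove all cross terms, so $\EE\|h_T^{(1)}\|_{H_1}^2=\sU$.

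Let $r=\eta\Lambda\le1/23$. We claim that $W_t^{(j)}\preceq r^{j-1}C_t$ for this recursion. The case $j=1$ is an equality. If the claim holds for $j$, then \eqref{eq:C} gives
\[
\Omega_t^{(j+1)}\preceq r^{j-1}\eta\,\EE Z_t^2\preceq r^{j-1}\eta\,\EE H_{z_t}^2\preceq r^j\Hm ,
\]
and \eqref{eq:W} gives the claim for $j+1$. By Lemma~\ref{lem:higher},
\[
\EE\|h_T-h_T^{(1)}\|_{H_1}^2\le\frac{125}{16}\sum_{i\ge1}\Big(\frac{25}{368}\Big)^i\sU=\frac{125}{16}\cdot\frac{25}{343}\,\sU\le(0.755)^2\,\sU .
\]
Thus $\EE\|h_T\|_{H_1}^2\ge(0.245)^2\,\sU\ge\sU/17$, which is the first assertion. Combining it with Theorem~\ref{thm:main},
\[
\sB+\nu\sU\le2\cE+33\nu\sU\le(2+561\,\nu/\sigma_{\min}^2)\,\cE .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
For a fixed order, Lemmas~\ref{lem:higher} and~\ref{lem:linear} give
\begin{equation}\label{eq:fixed}
\cE=\sB+\sum_{j\ge1}\tr(H_1W_T^{(j)})\ge\sB+\sV\ge\sB+\sL[G_t(\beta)].
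\end{equation}

Now consider mixed training with $H_1=H_2=H$, and condition on $z$. The propagators do not depend on $z$. The population path of the order $z$ is
\[
m_t^z=m_t+\Delta_t,\qquad\Delta_t=\sum_{s\le t}\iota_s\gamma_sP_{s,t}H\delta .
\]
Apply \eqref{eq:fixed} to this order and average over $z$. Since $\EE\Delta_T=0$,
\[
\cE\ge\sB+\sum_t\gamma_t^2\tr(H^2P_{t,T}^2)\,\EE\big[\sigma_{z_t}^2+\beta\|m_{t-1}^z-w_{z_t}^*\|_H^2\big].
\]
We have $w_{z_t}^*=w_1^*+p\delta+\iota_t\delta$. By \eqref{eq:iota},
\[
\EE\langle\Delta_{t-1},m_{t-1}-w_{z_t}^*\rangle_H=\frac{pq}{T-1}\sum_{s<t}\gamma_s\langle P_{s,t-1}H\delta,\delta\rangle_H\ge0 .
\]
Hence $\EE\|m_{t-1}^z-w_{z_t}^*\|_H^2\ge\EE\|m_{t-1}-w_{z_t}^*\|_H^2$. The sum over $t$ is therefore at least $\sL[G_t(\beta)]$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:match}, \ref{cor:shared} and~\ref{cor:floor}}

In mixed training,
\[
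J(w)=J(w_p)+\|w-w_p\|_{\Hm}^2,\qquad m_t-w_p=P_{0,t}(w_0-w_p).
\]
This gives the stated expressions for $\sB$. Also $C_T=\chi(\Hm)$, so by Lemma~\ref{lem:geo},
\begin{equation}\label{eq:U}
\sU=\sum_i(v_i^\top H_1v_i)\,\chi(\lambda_i)\asymp\Deff/n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
By Theorems~\ref{thm:main} and~\ref{thm:lower}(a) and by \eqref{eq:U}, it suffices to show that $\nu\le25\kappa\sigma_{\min}^2$.

Suppose $p\le1/2$. Then $H_1,H_2\preceq\Hm/p$, and
\[
\|w_p-w_1^*\|_{\Hm}^2\le J(w_1^*)=p\|\delta\|_{H_2}^2\le4p\Lambda\varrho^2 .
\]
Write
\[
m_t-w_\ell^*=P_{0,t}(w_0-w_1^*)+(I-P_{0,t})(w_p-w_1^*)+(w_1^*-w_\ell^*).
\]
The operator $P_{0,t}$ contracts the Euclidean norm, and $I-P_{0,t}$ contracts the $\Hm$-norm. The three terms thus have $H_\ell$-norms at most $\sqrt\Lambda\varrho$, $2\sqrt\Lambda\varrho$ and $2\sqrt\Lambda\varrho$. For $p>1/2$, exchange the roles of the two sources. In both cases $\|m_t-w_\ell^*\|_{H_\ell}^2\le25\Lambda\varrho^2$, and \eqref{eq:nu} finishes the proof.
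\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
Here $w_p=w_1^*+p\delta$, and
\[
G_t(c)=\big(q\sigma_1^2+p\sigma_2^2+c\,pq\|\delta\|_H^2+c\,a_t\big)H,\qquad
a_t=\sum_i\lambda_iu_i^2\prod_{s<t}(1-\gamma_s\lambda_i)^2 .
\]
Lemma~\ref{lem:geo} gives $a_t\ge e^{-12}\sum_{i>k^*}\lambda_iu_i^2$. The lower bound follows from Theorem~\ref{thm:lower}(b) and \eqref{eq:U}.

The sequence $a$ is nonincreasing and $K\ge n/2$, so
\[
\|a\|_{(K)}=\frac1K\sum_{t\le K}a_t\le\sum_i\Big(\lambda_i\wedge\frac1{\gamma K}\Big)u_i^2\le\frac2{\gamma n}\sum_{i\le k^*}u_i^2+\sum_{i>k^*}\lambda_iu_i^2 .
\]
Hence $\nu\le s_\alpha^2+\frac{2\alpha}{\gamma n}\sum_{i\le k^*}u_i^2$. Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Since $J(m_t)\le J(w_0)$, \eqref{eq:nu} gives $\nu\le\sigma_{\max}^2+\alpha J(w_0)/(p\wedge q)$ for all $T$. By Lemma~\ref{lem:geo}, $\chi(\lambda)\lesssim\gamma$, and $\chi(\lambda)$ and $\psi(\lambda)$ tend to zero for each $\lambda>0$. Dominated convergence gives $\sU\to0$ and $\|m_T-w_p\|_{\Hm}\to0$. As $H_1\preceq\Hm/q$, Theorem~\ref{thm:main} gives $\cE\to\|w_p-w_1^*\|_{H_1}^2=F(p)$.

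The vector $u=w_p-w_1^*$ satisfies $qH_1u=pH_2(\delta-u)$. Hence
\[
qF(p)=p\langle u,\delta-u\rangle_{H_2}\le p\|\delta\|_{H_2}^2/4 .
\]
If $F(p)=0$, the same equation gives $H_2(\delta-u)=0$, so $w_p$ minimizes both risks. Conversely, a common minimizer makes $\min J=0$, and then $F(p)=0$.

For the example, take $H_1=\operatorname{diag}(i^{-3})$, $H_2=\operatorname{diag}(i^{-2})$ and $\delta_i^2=i^{2-\vartheta}$. Then $\|\delta\|_{H_2}^2=\sum_ii^{-\vartheta}<\infty$. For $p\le1/2$,
\[
F(p)=\sum_ii^{-1-\vartheta}\Big(\frac{pi}{q+pi}\Big)^2\asymp p^2\sum_{i\le1/p}i^{1-\vartheta}+\sum_{i>1/p}i^{-1-\vartheta}\asymp p^\vartheta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed}}

\begin{proof}
The population path is constant. So $\sB=0$, $g_{t,\ell}=0$, $\Sigma_{t,1}=0$, $\Sigma_{t,2}=H_2$ and $\nu=1/2$. By Lemma~\ref{lem:geo}, $\sV=\chi(1)/2\asymp1/n$ and $\sU\asymp n^{1/a-1}$. Theorem~\ref{thm:main} gives $\cE\lesssim n^{1/a-1}$.

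For the lower bound, condition on $z$ and keep the term $j=2$ in \eqref{eq:fixed}. Suppose $2\le t\le K$, $z_{t-1}=2$ and $z_t=1$. Then $W_{t-1}^{(1)}\succeq\gamma^2H_2$. Assumption~\ref{a:four} with $\beta=1$ gives
\[
\Omega_t^{(2)}\succeq\tr(H_1W_{t-1}^{(1)})H_1\succeq\gamma^2H_1 .
\]
The propagators are diagonal. Since $H_2\preceq H_1$, their $i$-th entries are at least $\psi(i^{-a})$, which is at least $e^{-6}$ for $i\ge(\gamma n)^{1/a}$. Each such $t$ therefore contributes at least
\[
e^{-12}\gamma^4\sum_{i\ge(\gamma n)^{1/a}}i^{-2a}\asymp n^{1/a-2}
\]
to $\tr(H_1W_T^{(2)})$. The expected number of such $t$ is at least $(K-1)/4\asymp n$.
\end{proof}

\section{Two-stage Training Analysis}\label{ap:two}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The formula for $\sB$ follows from
\[
m_M-w_2^*=\Pi_\sy(w_0-w_2^*),\qquad m_T-w_1^*=\Pi_\re(m_M-w_1^*).
\]
Let $\psi_\sy,\chi_\sy$ and $\psi_\re,\chi_\re$ be the functions of Lemma~\ref{lem:geo} for the two stages. Then $C_T=\chi_\re(H_1)+\Pi_\re\chi_\sy(H_2)\Pi_\re$, which gives the estimate of $\sU$.

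In the first stage $\|m_t-w_2^*\|\le\varrho$. In the second stage $\|m_t-w_1^*\|\le\varrho+\|\delta\|\le3\varrho$. So $\nu\le9\kappa\sigma_{\min}^2$ by \eqref{eq:nu}. Theorems~\ref{thm:main} and~\ref{thm:lower}(b) complete the proof.
\end{proof}

\section{Random Sketch Model}\label{ap:sketch}

In this appendix, $H$ denotes $\Hm$ for mixed training and the common covariance for two-stage training. It is comparable to $H_1$ and $H_2$ in the PSD order, so its eigenpairs $(\lambda_i,v_i)$ satisfy $\lambda_i\asymp i^{-a}$. Let
\[
\Hs=H^{1/2}S^\top SH^{1/2}.
\]
Let $(\mu_j,\hat v_j)_{j\le D}$ be its eigenpairs with $\mu_j>0$, in non-increasing order. The $\mu_j$ are also the eigenvalues of $SHS^\top$.

\subsection{Spectral estimates}

We use two published facts. First, with probability at least $1-e^{-\Omega(D)}$,
\begin{equation}\label{eq:mu}
\mu_j\asymp j^{-a}\quad\text{for all }j\le D
\end{equation}
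\citep[Lemma~6.2]{lin}.

Second, we use the standard Gaussian matrix bounds \citep{gordon,davidson}. For a fixed Hilbert--Schmidt operator $A$, with probability at least $1-e^{-D/2}$,
\[
\|SA\|\le2\|A\|+\|A\|_{\mathrm{HS}}/\sqrt D .
\]
On a fixed subspace of dimension at most $D/4$, with probability at least $1-e^{-D/32}$, every vector satisfies $\|Su\|\ge\|u\|/4$.

\begin{lemma}[Traces of filters]\label{lem:sketch}
Let $1<c<a+1$ and $Q=\sum_ii^{-c}v_iv_i^\top$. With probability at least $1-e^{-\Omega(D)}$, the following hold for all $\Gamma\ge1$ and all functions $\phi\ge0$, with constants that may depend on $c$.
\begin{enumerate}
\item[\textup{(i)}] $\tr\big(Q(I+\Gamma\Hs)^{-1}\big)\lesssim(D\wedge\Gamma^{1/a})^{1-c}$.
\item[\textup{(ii)}] $\tr\big(Q\phi(\Hs)\big)\gtrsim\sum_{j\le D}j^{-c}\phi(\mu_j)$.
\item[\textup{(iii)}] If $e^{-12\Gamma\mu}\le\phi(\mu)\le e^{-\Gamma\mu}$ on the spectrum of $\Hs$, then $\tr\big(H\phi(\Hs)\big)\asymp D^{1-a}+\Gamma^{1/a-1}$.
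\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_{>m}=\sum_{i>m}\lambda_iv_iv_i^\top$, and let $L$ be a large integer constant. By a union bound, we may assume \eqref{eq:mu}, the lower bound on $\|Su\|$ on the span of $v_1,\dots,v_{\lfloor D/4\rfloor}$, and
\begin{equation}\label{eq:tail}
\|SH_{>m}^{1/2}\|^2\lesssim m^{-a}+m^{1-a}/D\qquad\text{for }m\in\{\lfloor D/4\rfloor,L,2L,\dots,DL\}.
\end{equation}
The constant in \eqref{eq:tail} does not depend on $L$.

(i) Split a vector as $u=u'+u''$, where $u'$ is its projection on the first $\lfloor D/4\rfloor$ eigenvectors of $H$. Then $\|H^{1/2}u''\|\lesssim D^{-a/2}\|u\|$. By \eqref{eq:tail},
\[
\|H^{1/2}u'\|\le4\|SH^{1/2}u'\|\lesssim\|SH^{1/2}u\|+D^{-a/2}\|u\| .
\]
Thus $H\preceq C(\Hs+D^{-a}I)$ for a constant $C$. With $k=D\wedge\Gamma^{1/a}$ this gives $I+k^aH\preceq(1+C)(I+\Gamma\Hs)$. Inversion reverses the PSD order, so
\[
\tr\big(Q(I+\Gamma\Hs)^{-1}\big)\lesssim\sum_ii^{-c}\big(1\wedge(i/k)^a\big)\lesssim k^{1-c}.
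\]

(ii) We have $\hat v_j=\mu_j^{-1/2}H^{1/2}S^\top s_j$ for a unit vector $s_j\in\mathbb R^D$. By \eqref{eq:mu}, \eqref{eq:tail} and $j\le D$,
\[
\sum_{i>Lj}\langle\hat v_j,v_i\rangle^2\le\frac{\|SH_{>Lj}^{1/2}\|^2}{\mu_j}\lesssim L^{1-a}.
\]
Choose $L$ so that the left side is at most $1/2$. Then $\hat v_j^\top Q\hat v_j\ge(Lj)^{-c}/2$, which proves (ii).

(iii) Take $c=a$, so that $Q$ is comparable to $H$, and let $k=D\wedge\Gamma^{1/a}$. The claim is that the trace has order $k^{1-a}$. The upper bound follows from (i) and $e^{-x}\le(1+x)^{-1}$.

If $k<D$, apply (ii) to the integers $j\in[k/2,k]$. There are $\gtrsim k$ of them, and each has $\Gamma\mu_j\asymp1$. If $k=D$, use that $\phi(\Hs)$ dominates the projection onto $\ker\Hs$. This kernel has codimension $D$, so Ky Fan's principle bounds the trace below by $\sum_{i>D}\lambda_i\asymp D^{1-a}$.
\end{proof}

\subsection{Reduction to the population path}

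\begin{lemma}[Risk of the sketched problem]\label{lem:reduce}
Let $m_t\in\mathbb R^D$ and $\sU$ refer to the sketched problem, and put $f_t=H^{1/2}S^\top m_t$. In the settings of Theorems~\ref{thm:mixlaw} and~\ref{thm:twolaw},
\[
\cE_D\asymp\EE\|f_T-H^{1/2}w_1^*\|^2+\sU .
\]
\end{lemma}

\begin{proof}
Condition on $w_1^*$ and $\delta$. Put
\[
\theta_\ell^*=(SH_\ell S^\top)^{-1}SH_\ell w_\ell^*,\qquad A_\ell=\|S^\top\theta_\ell^*-w_\ell^*\|_{H_\ell}^2 .
\]
For every $\theta$,
\begin{equation}\label{eq:pyth}
\|S^\top\theta-w_\ell^*\|_{H_\ell}^2=A_\ell+\|\theta-\theta_\ell^*\|_{SH_\ell S^\top}^2 .
\end{equation}
Because $x$ is Gaussian, the residual $y-\langle Sx,\theta_\ell^*\rangle$ is independent of $Sx$ under $\cP_\ell$. Its variance is $\sigma_\ell^2+A_\ell$. The sketched sources therefore satisfy Assumptions~\ref{a:cov}--\ref{a:noise} with $\alpha=3$. The stepsize condition gives $\varepsilon\le1/4$ and $\gamma\Lambda\le1/12$.

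The population recursion reads
\begin{equation}\label{eq:f}
f_t-f_t^*=(I-\gamma_t\Hs)(f_{t-1}-f_t^*),\qquad f_0=0 .
\end{equation}
Here $f_t^*=H^{1/2}w_1^*+pH^{-1/2}H_2\delta$ for mixed training, and $f_t^*=H^{1/2}w_{z_t}^*$ for two-stage training. The target $f_t^*$ changes at most once, and $I-\gamma_t\Hs$ is a contraction. Hence $\|f_t\|\lesssim\|w_1^*\|_H+\|\delta\|_H$ for all $t$. By \eqref{eq:nu} and \eqref{eq:pyth}, $\nu\lesssim1+\|w_1^*\|_H^2+\|\delta\|_H^2$. So $\EE\nu\lesssim1$ under the prior.

The quantity $\sU$ does not depend on $w_1^*$ or $\delta$. Average the bounds of Theorems~\ref{thm:main} and~\ref{thm:lower}(a) over the prior, and use \eqref{eq:pyth}. This gives
\[
\cE_D\lesssim\EE[A_1+\sB]+\sU,\qquad\EE[A_1+\sB]\lesssim\cE_D+\sU,\qquad\sU\lesssim\cE_D .
\]
Finally, $A_1+\sB=\|S^\top m_T-w_1^*\|_{H_1}^2\asymp\|f_T-H^{1/2}w_1^*\|^2$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:sketch}, including \eqref{eq:mu}. There $\mu_1\asymp1$, so all stepsizes are $O(1)$.

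\subsection{Proof of Theorem~\ref{thm:mixlaw}}

\begin{proof}
Let $\Gamma=\gamma n$. By \eqref{eq:f} and $\EE[w_1^*\delta^\top]=0$,
\[
\EE\|f_T-H^{1/2}w_1^*\|^2=\tr\big(H\psi(\Hs)^2\big)+p^2\,\EE\big\|(I-\psi(\Hs))H^{-1/2}H_2\delta\big\|^2 .
\]
The first term has order $D^{1-a}+\Gamma^{1/a-1}$ by Lemmas~\ref{lem:geo} and~\ref{lem:sketch}(iii). It absorbs $\sU$, since \eqref{eq:U} and \eqref{eq:mu} give
\[
\sU\asymp\frac1n\sum_{j\le D}(1\wedge\Gamma\mu_j)^2\lesssim\frac{\Gamma^{1/a}}{n}\lesssim\Gamma^{1/a-1}.
\]

It remains to show that the coefficient of $p^2$ has order one. It is at most $\EE\|H^{-1/2}H_2\delta\|^2\lesssim\EE\|\delta\|_{H_1}^2\lesssim1$.

For the lower bound, let $v=v_{1,1}$ be the top eigenvector of $H_1$. On the spectrum of $\Hs$ we have $1-\psi(\mu)\gtrsim1\wedge\Gamma\mu\gtrsim\mu$. So the coefficient is at least a constant times
\[
\EE\|\Hs H^{-1/2}H_2\delta\|^2=\EE\|S^\top SH_2\delta\|_H^2\gtrsim\EE\langle Sv,SH_2\delta\rangle^2\ge\EE[\delta_1^2]\,\langle Sv,SH_2v\rangle^2 .
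\]
The last step uses $\EE[\delta_i\delta_j]=0$ for $i\ne j$. The variable $\langle Sv,SH_2v\rangle$ is an average of $D$ independent products of two Gaussians of bounded variance. Its mean is $v^\top H_2v\gtrsim1$. By Bernstein's inequality it exceeds half its mean with probability $1-e^{-\Omega(D)}$. Since $\EE\delta_1^2\asymp1$, Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twolaw}}

\begin{proof}
Let $Q=\sum_ii^{-b}v_iv_i^\top$ and $\phi=\psi_\re^2(1-\psi_\sy)^2$. By \eqref{eq:f} and Assumption~\ref{a:power},
\[
\EE\|f_T-H^{1/2}w_1^*\|^2\asymp\tr\big(H(\psi_\re\psi_\sy)^2(\Hs)\big)+\tr\big(Q\phi(\Hs)\big).
\]

\emph{Approximation and bias.} By Lemma~\ref{lem:sketch}(iii), the first trace has order $D^{1-a}+(\Gamma_\sy+\Gamma_\re)^{1/a-1}$.

\emph{Mismatch.} Put $\omega=1\wedge(\Gamma_\sy/\Gamma_\re)$. For $\mu\ge0$,
\[
\omega\,(1\wedge\Gamma_\re\mu)\le1\wedge\Gamma_\sy\mu\le\omega\,(1+\Gamma_\re\mu).
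\]
We have $\phi(0)=0$. For each nonzero eigenvalue $\mu$ of $\Hs$, Lemma~\ref{lem:geo} gives
\[
\phi(\mu)\lesssim\omega^2(1+\Gamma_\re\mu)^2e^{-\Gamma_\re\mu}\lesssim\frac{\omega^2e^{-\Gamma_\re\mu_D/2}}{1+\Gamma_\re\mu}.
\]
By Lemma~\ref{lem:sketch}(i) and \eqref{eq:mu},
\[
\tr\big(Q\phi(\Hs)\big)\lesssim\omega^2k^{1-b}e^{-\Omega(\Gamma_\re/D^a)}.
\]
For the integers $j\in[k/2,k]$ we have $\Gamma_\re\mu_j\asymp\max\{1,\Gamma_\re/D^a\}$. Hence $\phi(\mu_j)\gtrsim\omega^2e^{-O(\Gamma_\re/D^a)}$, and Lemma~\ref{lem:sketch}(ii) gives
\[
\tr\big(Q\phi(\Hs)\big)\gtrsim\omega^2k^{1-b}e^{-O(\Gamma_\re/D^a)}.
\]

\emph{Variance.} The formula for $\sU$ in Corollary~\ref{cor:two} becomes
\[
\sU\asymp\frac1{n_\re}\sum_{j\le D}(1\wedge\Gamma_\re\mu_j)^2+\frac1{n_\sy}\sum_{j\le D}(1\wedge\Gamma_\sy\mu_j)^2\psi_\re(\mu_j)^2 .
\]
The first term has order $k/n_\re$. Using $1/n_\sy=\gamma_\sy/\Gamma_\sy$ and $\mu e^{-\Gamma_\re\mu}\le1/\Gamma_\re$, the second is at most
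\[
\gamma_\sy\sum_{j\le D}\min\{\mu_j,\Gamma_\sy^{-1},\Gamma_\re^{-1}\}\lesssim(\Gamma_\sy+\Gamma_\re)^{1/a-1}.
\]
It is therefore absorbed by the bias. Lemma~\ref{lem:reduce} now gives the stated law.

Finally, let $b\ge a$. If $\Gamma_\re\le D^a$, the exponential factor has order one. Otherwise $k^{1-b}=D^{1-b}\le D^{1-a}$, so the mismatch term is absorbed with or without that factor.
\end{proof}

\end{document}
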